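# TIGHT CONDITIONAL LOWER BOUNDS FOR NEARLY MONOTONE PARAMETRIC MAXIMUM FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric maximum flow algorithm of Gallo, Grigoriadis, and Tarjan requires that source capacities never fall and sink capacities never rise as the parameter grows. We ask what it costs to let $k$ of these arcs vary the wrong way. For linear capacities with polynomially bounded integer coefficients, enumeration of cases takes $2^k m^{1+o(1)}$ time. Assuming the strong exponential time hypothesis, we show that this is essentially optimal on sparse networks when $k=\alpha\log_2 n$, for every constant $\alpha>0$. For $\alpha\le 1$ the bound holds even if all slopes are 0 or 1, so that there are fewer than $n$ breakpoints, and even for deciding whether the minimum cuts are nested. Thus $\log_2 n$ wrong-way arcs cancel the factor of $n$ that the parametric algorithm saves. Under other hypotheses we treat all graph densities, for combinatorial algorithms and for capacities given on-line.

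**Keywords:** Conditional lower bounds, maximum flow, minimum cut, nested cuts, parametric optimization.

## 1. Introduction

In a *parametric maximum flow problem* the capacities of a network with $n$ vertices and $m$ arcs depend on a parameter $\lambda$, and minimum cuts are wanted for many values of $\lambda$. Gallo, Grigoriadis, and Tarjan [12] studied *monotone* networks, in which source capacities are nondecreasing, sink capacities are nonincreasing, and the remaining capacities are fixed. The minimum cuts are then nested. Their algorithm handles $O(n)$ values of $\lambda$, or finds all breakpoints of the minimum cut capacity $\kappa(\lambda)$ in the linear case, within the time bound of one preflow computation.

Little room for improvement remains inside this class. For linear capacities with polynomially bounded integer coefficients, $\kappa$ can now be computed in $m^{1+o(1)}$ time [5, 8, 22]. One can instead try to enlarge the class, and several authors have done so [4, 13, 17, 21]. A natural candidate appears in a remark in [12, Section 4.2], concerning a network of Picard and Queyranne [19] in which source and sink capacities both increase. That network can be made monotone by dividing by $\lambda$, but the remark leaves open what happens in general.

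We measure the distance from monotonicity by the number $k$ of source or sink arcs that vary the wrong way. Trying both sides of the cut for an end of each such arc leaves $2^k$ monotone problems. Our main result is that, under the strong exponential time hypothesis (SETH), the factor $2^k$ is necessary on sparse networks, up to a factor $n^{o(1)}$, for $k=\alpha\log n$ and any constant $\alpha>0$. (Logarithms are binary.)

The case $k=\log n$ is worth stating separately. Our hard networks have $O(n)$ arcs, and each capacity is either a constant or $\lambda$ plus a constant. Hence $\kappa$ has fewer than $n$ breakpoints, just as in [12]. Nevertheless SETH implies that computing $\kappa$ takes $n^{2-o(1)}$ time, which is the cost of solving $n$ maximum flow problems from scratch. It is equally hard to tell whether the minimum cuts are nested.

Two kinds of negative results were known. Carstensen [7] and Mulmuley [18] gave networks with exponentially many breakpoints, and Allman, Lo, and McCormick [3] obtained exponentially many minimum cuts with two monotone parameters. These examples concern the size of the answer. They do not bound the time needed when the answer is short, or the time needed per value of $\lambda$. Dahlgaard [9] and, recently, Saranurak and Wang [20] proved conditional lower bounds for maximum flow under arc insertions. Their reductions raise source and sink capacities at polynomially many vertices, on a schedule of their choosing. Our task is to make $O(\log n)$ wrong-way arcs suffice, and to make the network generate the schedule itself from capacities that are linear in $\lambda$.

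Section 2 gives the upper bound and our main construction, which we call the ratchet. Section 3 derives the lower bound for sparse networks with $k\le\log n$. It also treats all densities, for combinatorial algorithms under the 4-clique hypothesis and for on-line capacities under the on-line matrix-vector hypothesis. Section 4 examines the slopes. With large slopes the SETH bound extends to every $\alpha>0$. With unit slopes and no vertex of slope zero, the factor $2^k$ drops to $k$ on uniformly sparse networks, and this too is optimal under SETH. Section 5 lists some open questions.

## 2. Wrong-way arcs and the ratchet

After fixing our terminology and recording the simple upper bound, we show how a linear network can be made to step through a prescribed list of minimum cut problems.

### 2.1. Cut terminology

A network has a source $s$, a sink $t$, and a set $V$ of *interior* vertices. Arcs $(s,v)$ and $(v,t)$ are *terminal*. Only terminal arcs depend on the parameter $\lambda\ge 0$. As in [12, Section 2.5], terminal capacities may be negative, although none in our constructions is. A terminal arc is *wrong-way* if it leaves $s$ and is not nondecreasing, or enters $t$ and is not nonincreasing.

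We identify a cut with the set $X\subseteq V$ of interior vertices on its source side. The *pull* of $v$ is $h_\lambda(v)=c_\lambda(s,v)-c_\lambda(v,t)$, and the *cost* of $X$ is

$$E_\lambda(X)=c(X,V-X)-h_\lambda(X).$$

Here and below a function on vertices is extended to sets by summation. The capacity of $X$ is its cost plus $\sum_v c_\lambda(s,v)$, so minimum cuts are the sets of minimum cost. For each $\lambda$ there is a *smallest* minimum cut, contained in all the others. The network is *nested* if minimum cuts $X(\lambda)$ can be chosen so that $X(\lambda)\subseteq X(\lambda')$ whenever $\lambda\le\lambda'$.

A network is *linear* if its capacities are linear in $\lambda$ with integer coefficients. Except in Theorem 4.3, we require the coefficients to have magnitude $n^{O(1)}$. To *compute* $\kappa$ is to list its line segments. The *slope* $a(v)$ of a vertex is the coefficient of $\lambda$ in its pull. A linear network has *unit slopes* if each capacity is a constant or $\lambda$ plus a constant. In that case $a(X)$ takes at most $n-1$ values, and $\kappa$ has at most $n-2$ breakpoints. We write $[P]$ for 1 if $P$ is true and 0 otherwise.

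We use three hypotheses.

i. *SETH* [15]. For every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $\nu$ variables cannot be decided in $O(2^{(1-\delta)\nu})$ time.

ii. *The combinatorial 4-clique hypothesis* (see [1, 20]). For no $\delta>0$ can a combinatorial algorithm detect a 4-clique in a $q$-vertex graph in $O(q^{4-\delta})$ time. The word "combinatorial" is informal and is meant to exclude fast matrix multiplication.

iii. *The on-line matrix-vector hypothesis* (OMv). We need only the following consequence, proved in [14]. An $N\times N$ Boolean matrix is given, followed by $N$ queries, each naming a set of rows and a set of columns. Before seeing the next query one must report whether that submatrix contains a 1. For no $\delta>0$ can this be done in $O(N^{3-\delta})$ total time.

All our reductions are deterministic.

### 2.2. The upper bound

The following bound combines known results. A similar case distinction appears in [4].

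**Proposition 2.1.** For a linear network with $k=O(\log n)$ wrong-way arcs, $\kappa$ can be computed in $2^km^{1+o(1)}$ time. With unit slopes and any $k$, it can be computed in $\min\{2^k,n\}\,m^{1+o(1)}$ time.

*Proof.* A maximum flow with polynomially bounded integer capacities can be found in $m^{1+o(1)}$ time [6, 8]. For a monotone linear network, computing $\kappa$ takes only a polylogarithmic factor longer [5, 22].

Contract the interior end of each wrong-way arc into $s$ or into $t$, in all possible ways. Each choice leaves a monotone network and an additive linear term, and $\kappa$ is the lower envelope of the at most $2^k n$ lines so obtained. Alternatively, the method of Eisner and Severance [11] computes $\kappa$ with $O(1)$ maximum flows per segment. With unit slopes this takes $nm^{1+o(1)}$ time. □

### 2.3. The ratchet

Let $H$ be a nonparametric network with nonnegative integer capacities and cost function $E_H$. Let $Y$ be a set of $p\ge1$ interior vertices, called *ports*. For $T\subseteq Y$ define

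$$\phi(T)=\min\{E_H(Z)\mid Z\cap Y\subseteq T\}.$$

The empty set shows that $\phi(T)\le0$. We assume that $\phi(\emptyset)=0$. Given any sequence $T_1,\dots,T_l$ of sets of ports, we shall build a unit-slope network $G$ whose minimum cuts reveal $\phi(T_1),\dots,\phi(T_l)$.

The idea is to draw every port steadily toward the sink. At regular intervals a fresh group of vertices crosses to the source side. Its arcs restore exactly the lost pull for the ports in $T_j$, and restore less for the others. A group has more vertices than there are ports, which keeps it from crossing much too early.

Let $D$ be one more than the total capacity of $H$. Put $\lambda_j=2jD$ for $0\le j\le l$, and put $T_0=\emptyset$. We obtain $G$ from $H$ in four steps.

*Step 1.* Add $\lambda+D$ to the capacity of $(y,t)$ for each port $y$.

*Step 2.* For $1\le j\le l$, create a group $Q_j$ of $p+1$ vertices. For each $v\in Q_j$, give $(s,v)$ capacity $\lambda$ and $(v,t)$ capacity $\lambda_j$. Choose a vertex $g_j\in Q_j$. Write $A_j=Q_1\cup\dots\cup Q_j$ and $A_0=\emptyset$.

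*Step 3.* For each $j$ and each port $y$, create an arc $(g_j,y)$ of capacity $D(2+[y\in T_j]-[y\in T_{j-1}])$, and add the same amount to the capacity of $(s,g_j)$.

*Step 4.* The capacity of the cut $A_l$ does not depend on $\lambda$. Let $F$ be one more than this capacity. Create a directed cycle through each $Q_j$, and an arc $(g_{j+1},g_j)$ for each $j<l$, all of capacity $F$.

The construction adds $l(p+1)$ vertices and $O(lp)$ arcs, with coefficients $O(l^2pD)$. The only wrong-way arcs are the $p$ arcs of Step 1.

**Lemma 2.2.**

(a) For $1\le j\le l$, the minimum cost in $G$ at $\lambda_j$ is $E_{\lambda_j}(A_j)+\phi(T_j)$. It is attained by $A_j\cup Z$ for any $Z$ attaining $\phi(T_j)$.

(b) $G$ is nested if and only if $\phi(T_j)=0$ for every $j$.

*Proof.* No minimum cut is crossed by an arc of Step 4. Every minimum cut therefore has the form $X=A_i\cup Z$, where $Z$ is a set of interior vertices of $H$. The two additions in Step 3 cancel in the cost of $A_i$, so

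$$E_\lambda(A_i)=(p+1)\sum_{j=1}^{i}(\lambda_j-\lambda). \tag{2.1}$$

The capacities of the arcs from $A_i$ to a port $y$ telescope to $\lambda_i+D[y\in T_i]$. Hence

$$E_\lambda(A_i\cup Z)=E_\lambda(A_i)+(\lambda-\lambda_i)|Z\cap Y|+\psi_i(Z), \tag{2.2}$$

where

$$\psi_i(Z)=D\,|(Z\cap Y)-T_i|+E_H(Z).$$

Since $E_H>-D$, the value $\psi_i(Z)$ is positive if $Z$ has a port outside $T_i$. Thus the minimum of $\psi_i$ is $\phi(T_i)$, which exceeds $-D$. Also $\psi_i(Z)\ge0$ if $Z$ has no port.

Suppose that $\lambda_j\le\lambda\le\lambda_{j+1}$, where $0\le j\le l$ and $\lambda_{l+1}=\infty$. From (2.1), (2.2), and $|Z\cap Y|\le p$ we get

$$E_\lambda(X)-E_\lambda(A_j)\ \ge\ \begin{cases}(\lambda-\lambda_i)|Z\cap Y|+\psi_i(Z)&\text{if } i\le j,\\ (\lambda_i-\lambda)+\psi_i(Z)&\text{if } i>j,\end{cases} \tag{2.3}$$

with equality if $i=j$.

To prove (a), take $\lambda=\lambda_j$. If $i>j$, or if $i<j$ and $Z$ has a port, the right side of (2.3) exceeds $2D-D>0$. If $i<j$ and $Z$ has no port, it is nonnegative. If $i=j$ it is $\psi_j(Z)$, whose minimum is $\phi(T_j)\le0$.

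To prove (b), suppose first that every $\phi(T_j)$ is zero. Then the right side of (2.3) is never negative. So $A_j$ is a minimum cut throughout $[\lambda_j,\lambda_{j+1}]$, and $G$ is nested.

Suppose instead that some $\phi(T_j)$ is negative. By (a) and (2.3), every minimum cut at $\lambda_j$ contains a port. For $\lambda\ge F$ no minimum cut contains a port, because the arc from that port to $t$ alone has greater capacity than the cut $A_l$. Hence $G$ is not nested. □

### 2.4. Choosing among many problems with few ports

A *test network* is a nonparametric network with nonnegative integer capacities and distinguished interior vertices $e_1,\dots,e_l$, called *selectors*, such that every set containing no selector has nonnegative cost. Let $\phi_j\le0$ be the minimum cost of a set containing no selector other than $e_j$.

**Lemma 2.3.** By adding $O(l\log l)$ vertices and arcs, a test network with $l\ge2$ selectors can be turned into a unit-slope network $G$ with $k$ wrong-way arcs, where $2^k=O(l\log l)$. Each $\phi_j$ can be read off from one value of $\kappa$, and $G$ is nested if and only if every $\phi_j$ is zero. The coefficients are polynomial in $l$ and the original total capacity.

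*Proof.* Let $k\ge2$ be least such that $\binom{k}{\lfloor k/2\rfloor}\ge l$. This binomial coefficient is at least $2^k/(k+1)$, so $2^k=O(l\log l)$. Add $k$ ports without terminal arcs, and choose distinct sets $T_1,\dots,T_l$ of $\lfloor k/2\rfloor$ ports. Join $e_j$ to each port of $T_j$ by an arc whose capacity is one more than the original total capacity.

Consider a set whose ports lie in $T_j$. If it contains $e_i$ with $i\ne j$, it cuts an arc from $e_i$ to a port of $T_i-T_j$, and its cost is positive. Otherwise its cost is at least $\phi_j$. Equality is achieved by adding $T_j$ to a set attaining $\phi_j$. Thus $\phi(T_j)=\phi_j$. Similarly $\phi(\emptyset)=0$, since no $T_i$ is empty. Now apply Lemma 2.2. □

## 3. Lower bounds

We now supply test networks, first sparse and then dense, and then consider capacities that are given on-line. To *pad* a network is to add vertices $v$ with arcs $(s,v)$ and $(v,t)$ of capacity 1. This adds a constant to $\kappa$ and does not affect nesting.

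### 3.1. Sparse networks

We use the split-and-list technique of Williams [23], which has been applied to dynamic problems and to flows in [2, 9, 16]. Fix $\alpha>0$. Let $\Phi$ be a $w$-CNF formula with $\nu$ variables, and hence $\nu^{O(1)}$ distinct clauses. Divide the variables into a first part of size $\nu_1=\lfloor\alpha\nu/(1+\alpha)\rfloor$ and a second part of size $\nu_2=\nu-\nu_1$. Then $\nu_1\le\alpha\nu_2$. We write $\sigma$ and $\tau$ for assignments to the first and second parts. After a direct check, we may assume that no $\sigma$ and no $\tau$ satisfies all the clauses by itself.

If $n=2^{\nu_2}\nu^{O(1)}$, then

$$n^{1+\alpha-\epsilon}\le 2^{(1-\epsilon/(1+\alpha))\nu}\,\nu^{O(1)}. \tag{3.1}$$

The saving in the exponent does not depend on $w$. To exclude a running time of $O(n^{1+\alpha-\epsilon})$ under SETH, it is therefore enough to reduce $\Phi$ to one network of this size in $(2^{\nu_1}+2^{\nu_2})\nu^{O(1)}$ time.

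**Theorem 3.1.** Assume SETH, and fix $0<\alpha\le1$ and $\epsilon>0$. On unit-slope networks with $m\le3n$ arcs, of which at most $\alpha\log n$ are wrong-way, no $O(n^{1+\alpha-\epsilon})$-time algorithm computes $\kappa$, and none decides whether the network is nested.

*Proof.* Put $M=2^{\nu_2}+1$. The test network has three kinds of vertices.

- Each clause is a vertex, with an arc of capacity $M$ to $t$.
- Each $\tau$ is a vertex, with an arc of capacity 1 from $s$ and an arc of capacity $M$ to every clause that $\tau$ does not satisfy.
- Each $\sigma$ has a selector $e_\sigma$, with an arc of capacity $M$ to every clause that $\sigma$ satisfies. The capacity of $(s,e_\sigma)$ is the total capacity of these arcs.

Let $Z$ contain no selector other than $e_\sigma$. Call a clause *free* if $e_\sigma\in Z$ and $\sigma$ satisfies the clause. The cost of $Z$ consists of $M$ for each clause in $Z$ that is not free, $M$ for each cut arc leaving a vertex $\tau$, and $-1$ for each $\tau$ in $Z$.

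If either charge of $M$ occurs, the cost is positive. Otherwise each $\tau\in Z$ satisfies all clauses that are not free. In particular, sets without selectors have nonnegative cost. Taking $e_\sigma$, the clauses it satisfies, and every $\tau$ that satisfies the remaining clauses, we see that

$$\phi_\sigma=-|\{\tau\mid(\sigma,\tau)\text{ satisfies }\Phi\}|.$$

Apply Lemma 2.3 with $l=2^{\nu_1}$. The resulting network is nested if and only if $\Phi$ is unsatisfiable, and $\kappa$ determines the number of satisfying assignments. Since $\nu_1\le\nu_2$, the number $m_0$ of arcs is $2^{\nu_2}\nu^{O(1)}$. Also $2^{k/\alpha}\le2^{\nu_2}\nu^{O(1)}$.

Pad with $\max\{m_0,\lceil2^{k/\alpha}\rceil\}$ vertices. Then $m\le3n$ and $k\le\alpha\log n$, the coefficients are bounded by a fixed power of $n$, and (3.1) applies. □

Proposition 2.1 computes $\kappa$ for these networks in $n^{1+\alpha+o(1)}$ time, so the exponent is exact.

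### 3.2. Networks of any density

Abboud et al. [1] reduced 4-clique detection to all-pairs minimum cuts. We use the same idea of solving one cut problem for each possible edge of the clique.

**Theorem 3.2.** Fix $0<\alpha\le1\le\gamma\le2$ and $\epsilon>0$. Suppose that an algorithm computes $\kappa$, or decides nesting, in $O(n^{\alpha+\gamma-\epsilon})$ time on unit-slope networks with $O(n^\gamma)$ arcs, of which at most $\alpha\log n$ are wrong-way. Then a 4-clique in a $q$-vertex graph can be detected in $O(q^{4-\delta})$ time for some $\delta>0$. Under hypothesis (ii), no such algorithm is combinatorial.

*Proof.* Take a list of $l$ edges of the given graph, and put $M=q+1$. A vertex is not considered adjacent to itself. For each vertex $u$ create a *hub* $z_u$ and two copies $u'$ and $u''$, with the following arcs:

- $(z_v,u')$ of capacity $2M$ if $u$ and $v$ are adjacent, and $(z_v,u'')$ of capacity $2M$ if they are not;
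- $(u',t)$ of capacity $3M$, and $(u'',t)$ of capacity $M$;
- $(u',v'')$ of capacity 1 if $u$ and $v$ are not adjacent.

Let $C_j$ be the set of vertices adjacent to both ends of the $j$-th listed edge. Put $c_j=|C_j|$, and let $b_j$ count the vertices adjacent to exactly one end. Create a selector $e_j$, with an arc from $s$ and arcs to the hubs of the two ends. All three arcs have capacity

$$B_j=3Mc_j+2Mb_j+M(q-c_j)+c_j^2 .$$

Only selectors have positive pull, so this is a test network.

We evaluate $\phi_j$. An admissible set of negative cost must contain $e_j$ and both of its hubs. Removing any other hub does not increase the cost. With these choices made, and ignoring the unit arcs, the copies of $u$ contribute as follows.

| Ends adjacent to $u$ | $u'$ in | $u'$ out | $u''$ in | $u''$ out |
|---|---|---|---|---|
| two | $3M$ | $4M$ | $M$ | $0$ |
| one | $3M$ | $2M$ | $M$ | $2M$ |
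| none | $3M$ | $0$ | $M$ | $4M$ |

The two alternatives for a copy differ by at least $M$, and the copy meets fewer than $M$ unit arcs. So the best set contains $u'$ exactly when $u\in C_j$, and omits $u''$ exactly when $u\in C_j$. If $C_j$ spans $f_j$ edges, this set cuts $c_j^2-2f_j$ unit arcs. Hence $\phi_j=-2f_j$, which is negative if and only if the $j$-th edge lies in a 4-clique.

Choose $n=\lceil4q^{2/\gamma}\rceil$ and $l=\lfloor n^\alpha/\log^2n\rfloor$, and apply Lemma 2.3. For large $q$ we have $2^k\le n^\alpha$, and the network has $3q+o(n)\le n$ vertices. Pad it to $n$ vertices. It then has $O(n^\gamma)$ arcs, and building it takes $O(n^\gamma+lq)$ time.

All edges of the graph can be covered by $O(n^{\gamma-\alpha}\log^2n)$ lists. The total time is thus $O(n^{2\gamma-\min\{\epsilon,\alpha\}}\log^2n+q^3)$. Since $n^{2\gamma}=\Theta(q^4)$, the theorem follows. □

### 3.3. Capacities given on-line

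The algorithm of [12, Section 2] needs neither linearity nor advance knowledge of the capacities. It works in the following *on-line model*. The graph and its constant capacities are given first. In each round the algorithm receives the changes to the terminal capacities, and it must report the minimum cut capacity before the next round.

In this model we obtain a bound at all densities for all algorithms. The idea is that $k$ ports can count down in binary, cancelling a steady rise in all the other source capacities.

**Theorem 3.3.** Assume OMv, and fix $\alpha>0$, $1\le\gamma\le2$, and $\epsilon>0$. Put $k=\lfloor\alpha\log n\rfloor$. No on-line algorithm processes $2^k$ rounds in $O(n^{\alpha+\gamma-\epsilon})$ total time on networks with $O(n^\gamma)$ arcs, $k$ wrong-way arcs, and polynomially bounded integer capacities.

*Proof.* Put $l=2^k$, $q=\lfloor n^{\gamma/2}/3\rfloor$, and $M=q+1$. We first answer $l$ queries on a $q\times q$ matrix.

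Create a set $L$ of row vertices and a set $R$ of column vertices, with a unit arc from row to column for each entry 1. Give each $v\in L\cup R$ an arc to $t$ of capacity $(2l-1)M$. Create ports $y_0,\dots,y_{k-1}$, and join $y_i$ to every $v\in L\cup R$ by an arc of capacity $2^{i+1}M$. Put $F=2qlM+1$, and pad to $n$ vertices.

In round $j$, for $0\le j<l$, let the query be $L_j\times R_j$. Put $Z_j=L_j\cup(R-R_j)$. Let $Y_j$ consist of the ports $y_i$ for which bit $i$ of $l-1-j$ is 1. For each $v\in L\cup R$ and each port $y$, set

$$c(s,v)=2M(j+[v\in Z_j]),\qquad c(s,y)=2F(j+[y\in Y_j]),\qquad c(y,t)=(2j+1)F.$$

All of these are nondecreasing in $j$, so only the arcs $(y,t)$ are wrong-way.

A port has pull $F$ if it is in $Y_j$ and $-F$ otherwise, and $F$ exceeds the total capacity of its interior arcs. So the ports of any minimum cut are exactly $Y_j$. Once they are contracted into $s$, the pull of $v$ becomes

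$$2M(j+[v\in Z_j])+2M(l-1-j)-(2l-1)M=(2[v\in Z_j]-1)M.$$

Since $v$ meets fewer than $M$ unit arcs, $Y_j\cup Z_j$ is a minimum cut. Its capacity is the number of ones in $L_j\times R_j$, plus a quantity computable in $O(q+k)$ time. This answers the query.

Given an $N\times N$ matrix, choose $n$ so that $\max\{q,l\}=\Theta(N)$. Divide the matrix into $O(N^2/q^2)$ blocks, processed side by side, and divide the queries into $O(N/l)$ consecutive batches. One block and one batch take $O(lq^2n^{-\epsilon}+q^2+lq)$ time. The total is $O(N^3(n^{-\epsilon}+1/l+1/q))$, which contradicts OMv. □

Solving every round from scratch matches this bound.

### 3.4. Additional observations

For algorithms that maintain an explicit maximum flow, the ratchet gives an unconditional bound with only two wrong-way arcs.

Take sets $L$ and $R$ of $q$ vertices each, with all $q^2$ unit arcs from $L$ to $R$. Give each of these vertices an arc of capacity $q+1$ to $t$. Add ports $y_1$ and $y_2$, and arcs of capacity $2q(q+1)$ from $s$ to each port, from $y_1$ to each vertex of $L$, and from $y_2$ to each vertex of $R$. Then $\phi(\emptyset)=0$. The set $\{y_1\}\cup L$ attains $\phi(\{y_1\})$, and $\{y_2\}\cup R$ attains $\phi(\{y_2\})$.

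Let $T_j$ alternate between $\{y_1\}$ and $\{y_2\}$. By Lemma 2.2(a), every maximum flow at $\lambda_j$ saturates all the unit arcs if $j$ is odd, and leaves them all empty if $j$ is even. For $q\le l\le q^2$ we have $n=\Theta(l)$ and $m=\Theta(q^2)$. Thus at every density $\Omega(nm)$ changes of arc flows can be forced, although $\kappa$ itself can be computed in $m^{1+o(1)}$ time.

## 4. The role of the slopes

With unit slopes the cost stops growing at $k=\log n$, because $\kappa$ has few breakpoints. We first show that with larger slopes it keeps doubling. We then show that the many vertices of slope zero in Theorem 3.1 are needed.

### 4.1. Large slopes

We need a small network whose minimum cuts run through all $k$-bit strings. Networks with exponentially many minimum cuts go back to Carstensen [7] and Mulmuley [18]. The version below suits our purpose because it has only $k$ wrong-way arcs and its coefficients are $2^{O(k)}$.

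The *counter* has vertices $x_i$ and $y_i$ for $0\le i<k$, with capacities

$$c(s,x_i)=c(y_i,t)=2\cdot3^i\lambda,\qquad c(x_i,t)=c(s,y_i)=9^i,\qquad c(x_i,y_j)=2\cdot3^{i+j}\quad(i\ne j).$$

**Lemma 4.1.**

(a) Let $\sigma\in\{0,1\}^k$ and $\lambda_\sigma=\sum_i3^i\sigma_i$. At $\lambda_\sigma$ the unique minimum cut of the counter is $\{x_i\mid\sigma_i=1\}\cup\{y_i\mid\sigma_i=0\}$. Its capacity is $2\lambda_\sigma(3^k-1-\lambda_\sigma)$.

(b) For any $\lambda$ and any cut $X$, deleting all the pairs $\{x_i,y_i\}$ contained in $X$ does not increase the capacity.

*Proof.* Put $u_i=[x_i\in X]$, $w_i=[y_i\notin X]$, and $\delta_i=u_i-w_i$. Let $U=\sum3^iu_i$ and $W=\sum3^iw_i$. The capacity of $X$ is

$$2UW+\sum_i9^i\delta_i^2+2\lambda(3^k-1-U-W).$$

This can be rewritten as

$$2\lambda(3^k-1-\lambda)+\tfrac12(U+W-2\lambda)^2+\tfrac12\Delta,\qquad\text{where }\ \Delta=2\sum_i9^i\delta_i^2-\Big(\sum_i3^i\delta_i\Big)^2. \tag{4.1}$$

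Since $2\sum_{j<i}3^j=3^i-1$, we have

$$\Big(\sum_i3^i|\delta_i|\Big)^2\le\sum_i|\delta_i|\big(9^i+3^i(3^i-1)\big).$$

Therefore $\Delta\ge\sum3^i|\delta_i|$. The last two terms of the sum in (4.1) are thus nonnegative, and both vanish exactly when $u=w$ and $U=\lambda$. This proves (a).

The deletion in (b) changes each $\delta_i=1$ to $-1$. It preserves $U+W$ and every $\delta_i^2$, and it cannot decrease $|\sum3^i\delta_i|$. By (4.1) the capacity does not increase. □

**Theorem 4.2.** Assume SETH, and fix any $\alpha>0$ and $\epsilon>0$. Consider linear networks with $m\le3n$ in which only $2k$ arcs are nonconstant, $k$ of them are wrong-way, and $k\le\alpha\log n$. No $O(n^{1+\alpha-\epsilon})$-time algorithm evaluates $\kappa$ at $2^k$ given integers on these networks. The coefficients and the given integers may be restricted to magnitude $n^{O(1+\alpha)}$.

*Proof.* Split $\Phi$ as in Section 3.1, and take a counter with $k=\nu_1$. Let $x_i$ stand for the $i$-th variable of the first part and $y_i$ for its negation. Add the clause vertices and the vertices $\tau$ from the proof of Theorem 3.1, with their arcs. In place of selectors, join each literal vertex to every clause containing it by an arc of capacity $M$.

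Multiply the capacities of the counter by a number $F$ that is one more than the total capacity of the other arcs. At $\lambda_\sigma$ the unscaled capacities are integers, so every minimum cut agrees on the counter with the cut of Lemma 4.1(a).

Suppose that $\sigma$ satisfies $b_\sigma$ clauses. Each of them contributes at least $M$ to the capacity, on whichever side it lies. Including any other clause, or cutting an arc that leaves a vertex $\tau$, adds a further $M$. This is worse than omitting every $\tau$. So one minimum cut contains the clauses satisfied by $\sigma$ and exactly those $\tau$ that satisfy the rest. Hence

$$\kappa(\lambda_\sigma)=2F\lambda_\sigma(3^k-1-\lambda_\sigma)+Mb_\sigma+2^{\nu_2}-|\{\tau\mid(\sigma,\tau)\text{ satisfies }\Phi\}|.$$

These $2^k$ values decide $\Phi$. The network has $2^{\nu_2}\nu^{O(1)}$ arcs. Pad it as in Theorem 3.1 and apply (3.1). □

In other words, for $l=n^\alpha$ with any constant $\alpha>0$, SETH implies that $l$ instances which differ in only $O(\log l)$ linearly varying arcs can cost essentially as much as $l$ unrelated ones.

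The same network shows that a very simple side condition on the cut is hard to meet. The argument follows the pattern of Disser and Skutella [10], who turned exponential examples for minimum-cost flow into hardness proofs.

**Theorem 4.3.** Given a linear network with coefficients written in binary, and a vertex $v$, it is NP-complete to decide whether there is a $\lambda\ge0$ at which $v$ lies in every minimum cut. This holds even if all capacities are nondecreasing.

*Proof.* The condition says that the best cut containing $v$ is strictly better than the best cut omitting it. Both capacities are piecewise linear in $\lambda$, with coefficients and breakpoints of polynomial length. So if a suitable $\lambda$ exists, one of polynomial length exists, and two maximum flows verify it.

For hardness, use the preceding construction with all variables in the first part. There is then a single vertex $v=\tau$, with arcs to all clauses, and $M=2$. If $\sigma$ satisfies $\Phi$, every minimum cut at $\lambda_\sigma$ contains $v$.

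Conversely, suppose that $v$ lies in the smallest minimum cut $X$ for some $\lambda$. Every clause is in $X$, since otherwise deleting $v$ would improve the cut. Every clause has a literal in $X$, since otherwise deleting that clause and $v$ would improve the cut. No arc enters the counter from another interior vertex, so by Lemma 4.1(b) and minimality $X$ contains no pair $\{x_i,y_i\}$. The literals in $X$ therefore extend to a satisfying assignment. □

### 4.2. Unit slopes with few vertices of slope zero

Consider a unit-slope network in which at most $r\ge1$ interior vertices have slope 0 or $-1$. Suppose that every set $W$ of interior vertices spans at most $d|W|$ arcs, where $d\ge1$. We shall compute $\kappa$ in time almost linear in $drn$. The method is the bisection with contraction used for monotone networks [5, 22], except that we contract only what is certain to stay on one side throughout an interval. We need the following form of the usual uncrossing argument.

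**Lemma 4.4.** Let $X$ and $X'$ be the smallest minimum cuts for pulls $h$ and $h'$, with the same interior arcs. Then $(h'-h)(X-X')\le0$. If $h\le h'$, then $X\subseteq X'$.

*Proof.* Let $E$ and $E'$ be the two cost functions. Submodularity of cut capacity gives

$$E(X\cap X')+E'(X\cup X')\le E(X)+E'(X')-(h'-h)(X-X').$$

The left side is at least $E(X)+E'(X')$, which gives the first claim. If $h\le h'$, equality holds throughout. Then $X\cap X'$ is a minimum cut for $h$, and so it equals $X$. □

Let $P$ be the set of vertices of slope 1. Let $X(\mu,\mu')$ be the smallest minimum cut when the pulls in $P$ are evaluated at $\mu$ and all other pulls at $\mu'$. Write $S(\lambda)=X(\lambda,\lambda)$ for any real $\lambda$. For an interval $I=[\mu,\mu']$ define

$$X^-(I)=X(\mu,\mu'),\qquad X^+(I)=X(\mu',\mu),\qquad W(I)=X^+(I)-X^-(I).$$

By Lemma 4.4, whenever $\lambda\in J\subseteq I$,

$$X^-(I)\subseteq X^-(J)\subseteq S(\lambda)\subseteq X^+(J)\subseteq X^+(I).$$

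All work inside $I$ can therefore be done after contracting $X^-(I)$ into $s$ and $V-X^+(I)$ into $t$. After parallel arcs are combined, this leaves $O(d|W(I)|+1)$ arcs.

The breakpoints are fractions with denominators at most $n$, so distinct ones differ by at least $1/n^2$. They are less than an integer $B=n^{O(1)}$ that can be read from the input. Starting with $I=[0,B]$, we process an interval as follows.

*Step 1.* Compute $X^-(I)$ and $X^+(I)$ in the network of the parent interval (initially the whole network), and contract.

*Step 2.* Compute minimum cuts at the two ends and the midpoint of $I$. If the three values are collinear, then by concavity $\kappa$ is linear on $I$. Report it and stop.

*Step 3.* Otherwise $I$ has a breakpoint in its interior. If $I$ is shorter than $1/n^2$, it contains no other breakpoint, so report the lower envelope of the lines of the two end cuts. If not, process the two halves of $I$.

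**Theorem 4.5.** For a unit-slope network with $d$ and $r$ as above, this algorithm computes $\kappa$ in $(drn)^{1+o(1)}$ time.

*Proof.* It remains to bound the sizes of the sets $W(I)$. Let $I=[\mu,\mu']$ have length $\delta$. Pass from the pulls defining $X^+(I)$ to those defining $S(\mu'+\delta)$. Each pull in $P$ rises by $\delta$, and each other pull falls by at most $2\delta$. By Lemma 4.4, $X^+(I)-S(\mu'+\delta)$ has at most $2r$ vertices in $P$. In the same way, so does $S(\mu-\delta)-X^-(I)$.

Put $\eta(\lambda)=a(S(\lambda))$. Since $-\eta(\lambda)$ is the slope of a line supporting the concave minimum cost function at $\lambda$, the function $\eta$ is nondecreasing. Its total increase is at most $n$. Moreover $\eta(\lambda)\le|S(\lambda)\cap P|\le\eta(\lambda)+r$. It follows that

$$|W(I)|\le r+|X^+(I)\cap P|-|X^-(I)\cap P|\le\eta(\mu'+\delta)-\eta(\mu-\delta)+6r.$$

A level of the recursion has at most $2n$ intervals, because each parent has a breakpoint in its interior. These intervals belong to a common grid, so the differences of $\eta$ sum to at most $3n$. The networks of one level thus have $O(drn)$ arcs in all. There are $O(\log n)$ levels, and each network is used for $O(1)$ maximum flows. After scaling, all capacities are integers of magnitude $n^{O(1)}$, so the bound follows from [6, 8]. □

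If no vertex has slope zero, we may take $r=\max\{k,1\}$. On uniformly sparse networks, meaning those with $d=n^{o(1)}$, the factor $2^k$ is then replaced by $k$. The ratchet shows that this factor cannot be reduced further.

**Theorem 4.6.** Assume SETH, and fix $0<\alpha\le1$, $\epsilon>0$, and $b\ge 0$. On unit-slope networks with no interior vertex of slope zero and at most $n^\alpha$ wrong-way arcs, no algorithm computes $\kappa$ in $O(d^{\,b}n^{1+\alpha-\epsilon})$ time.

*Proof.* Split $\Phi$ as in Section 3.1. Let $H$ have a port for each clause and a vertex for each $\sigma$. Give $\sigma$ an arc of capacity 1 from $s$, and an arc of capacity $2^{\nu_1}+1$ to each clause it does not satisfy. Then $-\phi(T)$ counts the assignments $\sigma$ that satisfy all clauses outside $T$. In particular $\phi(\emptyset)=0$. Apply the ratchet with $l=2^{\nu_2}$, listing for each $\tau$ the set of clauses it satisfies. By Lemma 2.2(a), the values $\kappa(\lambda_j)$ decide $\Phi$.

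Only the vertices $\sigma$ have slope zero. For each of them, add $\lambda$ to the capacity of $(s,\sigma)$ and create a twin $\sigma^*$ with an arc $(\sigma^*,t)$ of capacity $\lambda$. Join the twins in both directions by arcs of capacity $F+2^{\nu_1}\lambda_l$, with $F$ as in Section 2.3. A cut that keeps all twins together gains exactly $2^{\nu_1}\lambda$ in capacity. For $\lambda\le\lambda_l$ no minimum cut separates twins, so the old values $\kappa(\lambda_j)$ can be recovered.

There are $2^{\nu_1}+\nu^{O(1)}$ wrong-way arcs. Add vertices $v$ with $c(s,v)=\lambda$ and $c(v,t)=1$ until this number is at most $n^\alpha$. Then $n=2^{\nu_2}\nu^{O(1)}$. Every interior vertex has out-degree $\nu^{O(1)}$, so we may take $d=\nu^{O(1)}$, and (3.1) applies. □

## 5. Remarks

Under SETH we have determined how far the monotonicity condition of [12] can be relaxed on sparse linear networks. The problem stays almost linear with $o(\log n)$ wrong-way arcs. With $\alpha\log n$ of them it takes $n^{1+\alpha\pm o(1)}$ time. These time bounds are conditional. The bound on flow changes in Section 3.4 is not.

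The three problems of [12, Section 3] have the same time bound in the monotone case, but they separate here. For linear networks with polynomially bounded coefficients, concavity allows the smallest breakpoint and a maximum of $\kappa$ to be found by bisection with $O(\log n)$ maximum flows, whatever the signs of the slopes. Only the problem of finding all breakpoints becomes hard.

Theorem 3.1 also limits the search for wider sufficient conditions for nesting, such as those in [13]. Under SETH, no condition that can be tested in $O(m^{2-\epsilon})$ time is both necessary and sufficient.

Several questions remain. For dense linear networks our matching bound applies only to combinatorial algorithms, and we do not know whether matrix multiplication can beat $2^km$. For sparse unit-slope networks with $\alpha\log n$ wrong-way arcs and $n^\beta$ vertices of slope zero, we do not know the exact exponent when $0<\alpha,\beta<1$. Finally, our networks are far from planar, and it would be interesting to know whether the factor $2^k$ is needed when the interior vertices form a plane grid.
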